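# A Single-Episode Analysis of Reward-Free Model-Based Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit reward-free exploration in linear mixture Markov decision processes (MDPs) with horizon $H$ and dimension $d$. The main theorem of Zhang, Zhou and Gu (2021) states that their algorithm UCRL-RFE finds an $\epsilon$-optimal policy for every reward after $\tilde O(H^5d^2\epsilon^{-2})$ episodes. We give a short, self-contained proof with the same parameters and an explicit constant. One application of Markov's inequality produces an episode in which the agent expects to learn very little, and that episode alone certifies the final policy. The same argument handles their Bernstein variant and improves its leading term from $H^4d(H+d)\epsilon^{-2}$ to $H^3d(H^2+d)\epsilon^{-2}$. We also derive their $\Omega(H^2d\epsilon^{-2})$ lower bound from a standard bandit argument.

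## 1 Introduction

In reward-free reinforcement learning (RL) [7], an agent first explores an environment without seeing any reward. It must then use the collected data to plan for whichever reward it is given. Zhang, Zhou and Gu [13] studied this problem for linear mixture MDPs, proving upper bounds for two algorithms, UCRL-RFE and UCRL-RFE+, and a lower bound.

Their upper bounds come from a regret-type estimate on the sum of the optimistic values over all episodes. Most of the analysis is spent on this sum. Martingale inequalities pass between expected and observed quantities, a potential lemma sums the observed bonuses, and two more lemmas correct for updating the estimator only once per episode. The Bernstein variant further needs a pair of coupled inequalities for cumulative regret and cumulative variance.

In this paper we avoid that sum. Uncertainty only decreases during exploration, so the optimistic value of any one episode bounds the final planning error, and it suffices to find one good episode. Our contributions are as follows.

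- We prove the main theorem of [13] from the usual confidence ellipsoid, one comparison of Bellman recursions, and a short lemma that finds the good episode. The proof needs no Azuma–Hoeffding inequality, no stepwise potential lemma and no correction for delayed updates.
- We analyze UCRL-RFE+ with the same lemma. Within a single episode, the variance bound is one telescoping sum.
- We prove the lower bound without a packing construction or Fano's inequality.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$, and $[z]_{(0,c)}$ is the projection of $z$ onto $[0,c]$. The symbol $\tilde O$ hides logarithmic factors. We use $\mathbb E_k$ for expectation given the first $k-1$ episodes, so $\mathbb E_k$ also averages over the initial state of episode $k$.

## 2 Related Work

**Reward-Free Exploration.** The closest work is [13], to which the algorithms and the original theorems are due. Its reduction from planning error to exploration value follows Wang et al. [11], and per-episode error certificates appear in the tabular work of Kaufmann et al. [9]. Chen et al. [4] observed that a larger exploration reward, combined with a comparison of clipped value functions, saves a factor $H^2$. Our Lemma A.3 adapts these comparisons. The Hoeffding analysis in [4] still bounds a cumulative sum of values, and it uses a separate regression for each step. Sharper rates are known for more elaborate algorithms. The Bernstein algorithm of [4] maintains five regressions, and [12] reaches the optimal $\tilde O(H^2d^2\epsilon^{-2})$ with two hierarchies of moment estimators. Our aim is a simpler proof, and we do not improve on those rates.

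**Potential and Variance Arguments.** Lemma A.2 combines three known devices: a determinant inequality applied to a whole episode (Kakade et al. [8]), the selection of one round of small potential (as in Du et al. [6]), and a multiplicative Chernoff supermartingale (see, e.g., [5]). Telescoping the squares of optimistic values is familiar from horizon-free RL [14, 15], and a version in expectation appears in [10, Lemma A.2]. The induction in Lemma A.4 follows Zhou and Gu [15]. The lower bound uses the bandit argument of Auer et al. [2]. Table 1 shows what the single-episode approach replaces.

| Step | Proof in [13] | This paper |
|---|---|---|
| Exploration value is small | Two Azuma–Hoeffding bounds, elliptical potential lemma, count of determinant doublings, norm comparison lemma | Markov's inequality for a determinant |
| Bernstein confidence set | A coarse radius, then a refined one | One induction |
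| Variance of optimistic values | Comparison with policy values, total variance lemma, two coupled cumulative bounds | One telescoping sum |
| Lower bound | Hypercube packing, Fano's inequality | Pinsker's inequality |

*Table 1: Ingredients of the two analyses.*

## 3 Preliminaries

An episodic MDP has a countable state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$, a transition kernel $\mathbb P$ and an initial distribution $\mu$. A reward is a sequence $r=\{r_h\}_{h=1}^H$ of maps $\mathcal S\times\mathcal A\to[0,1]$, and a policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. We write $V_h^\pi(s;r)$ and $V_h^*(s;r)$ for the value of $\pi$ and the optimal value. The mean and variance of $f(s')$ under $s'\sim\mathbb P(\cdot|s,a)$ are $[\mathbb Pf](s,a)$ and $[\mathbb Vf](s,a)$. As in [13], the maxima in the algorithms are assumed to be attained.

**Definition 3.1 (Linear mixture MDPs [3, 13]).** The kernel is $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, with $\phi$ known, $\theta^*\in\mathbb R^d$ unknown, and $\|\theta^*\|_2\le B$. For every $f:\mathcal S\to[0,1]$, the vector $\psi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s')$ has Euclidean norm at most $1$.

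Thus $\mathbb Pf=\langle\psi_f,\theta^*\rangle$. Taking $f\equiv1$ shows that $B\ge1$.

**Reward-free RL.** After $K$ episodes of exploration, the algorithm maps each reward $r$ to a policy $\pi_r$.

**Definition 3.2 ($(\epsilon,\delta)$-learnability).** An algorithm $(\epsilon,\delta)$-learns a class of MDPs if, for each MDP in the class and each reward $r$, we have $\mathbb E_{s\sim\mu}[V_1^*(s;r)-V_1^{\pi_r}(s;r)]\le\epsilon$ with probability at least $1-\delta$.

Our upper bounds hold for all rewards simultaneously, since they control

$$\mathrm{Gap}=\sup_r\ \mathbb E_{s\sim\mu}\big[V_1^*(s;r)-V_1^{\pi_r}(s;r)\big].$$

Throughout, $\delta\in(0,1)$ and $\lambda=B^{-2}$. The *ridge pair* $(\theta,\Sigma)$ of a list of samples $(x,y)$ is given by $\Sigma=\lambda I+\sum xx^\top$ and $\theta=\Sigma^{-1}\sum yx$.

## 4 Algorithm and Main Results

This section recalls UCRL-RFE and states its guarantee. Fix clipping levels, either $c_h=H-h+1$ for all $h\in[H+1]$ or $c_h=H$ for all $h\in[H+1]$. Our results hold for both choices.

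### 4.1 Planning phase algorithm

The routine $\mathtt{PLAN}(\theta,\Sigma,r,\beta)$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,

$$Q_h=\big[r_h+\langle\psi_{V_{h+1}},\theta\rangle+\beta\|\psi_{V_{h+1}}\|_{\Sigma^{-1}}\big]_{(0,c_h)},\qquad V_h(s)=\max_aQ_h(s,a).$$

It returns the greedy policy and $\{V_h\}$. We say that a call is *valid* if $\|\theta-\theta^*\|_\Sigma\le\beta$. For a valid call with $r\ge0$, the Cauchy–Schwarz inequality gives

$$\min\{c_h,\ r_h+\mathbb PV_{h+1}\}\ \le\ Q_h\ \le\ r_h+\mathbb PV_{h+1}+2\beta\|\psi_{V_{h+1}}\|_{\Sigma^{-1}}.\tag{1}$$

### 4.2 Exploration phase algorithm

The uncertainty and the exploration reward in episode $k$ are

$$w_h^k(s,a)=\max_{f:\mathcal S\to[0,c_{h+1}]}\|\psi_f(s,a)\|_{\Sigma_k^{-1}},\qquad r_h^k=\rho\min\{H,\,2\beta w_h^k\},\tag{2}$$

where $\rho=1/H$ unless stated otherwise.

> **Algorithm 1 (UCRL-RFE [13]).** Let $(\theta_k,\Sigma_k)$ be the ridge pair of the samples recorded before episode $k$.
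>
> *Exploration.* For $k=1,\dots,K$:
> 1. Compute $(\pi^k,V^k)=\mathtt{PLAN}(\theta_k,\Sigma_k,r^k,\beta)$.
> 2. Run $\pi^k$ from $s_1^k\sim\mu$, observing $s_1^k,a_1^k,\dots,s_{H+1}^k$.
> 3. For each $h$, let $u_h^k$ attain the maximum in (2) at $(s_h^k,a_h^k)$. Record $x_h^k=\psi_{u_h^k}(s_h^k,a_h^k)$ with target $u_h^k(s_{h+1}^k)$.
>
> *Planning.* Given $r$, return the policy of $\mathtt{PLAN}(\theta_{K+1},\Sigma_{K+1},r,\beta)$.

**Remark 4.1.** The displayed algorithm in [13] differs in two places from the one analyzed there, and we follow the analysis. First, its displayed reward has a square root around the norm, whereas its proofs use the norm itself. Second, it clips at $H$ but maximizes over $f$ with values in $[0,H-h]$, whereas its proofs treat $V_{h+1}$ as an admissible $f$. The two ranges must therefore agree. The choice $c_h=H-h+1$ keeps the maximization of [13], and $c_h=H$ keeps its planner.

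### 4.3 Sample complexity

**Theorem 4.2 (Sample complexity of UCRL-RFE).** *Let $\iota=\log\big(3(1+KH^3B^2)/\delta\big)$ and $\beta=H\sqrt{d\iota}+1$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Gap}\le 14\,H^{5/2}d\,\iota/\sqrt K.$$

*In particular, for every $0<\epsilon<1$, $K=\tilde O(H^5d^2\epsilon^{-2})$ episodes give $\mathrm{Gap}\le\epsilon$.*

The proof works for every $\rho\in(0,1]$, so it also gives the following.

**Corollary 4.3.** *With $\rho=1$ and the other parameters unchanged, $K=\tilde O(H^3d^2\epsilon^{-2})$ episodes suffice.*

**Remark 4.4.** The choice $\rho=1$ and the resulting rate are due to Chen et al. [4]. This rate is at most $\tilde O(H^4d(H+d)\epsilon^{-2})$ for all $H$, $d$ and $\epsilon$. Hence the proof of Theorem 4.2 alone shows that both sample complexities of [13] are achievable.

## 5 Improved Analysis with Bernstein Bonus

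### 5.1 Exploration phase algorithm with Bernstein bonus

UCRL-RFE+ [13] keeps the samples, the exploration reward and the planning phase of Algorithm 1. It replaces Step 1 by $(\pi^k,V^k)=\mathtt{PLAN}(\hat\theta_k,\hat\Sigma_k,r^k,\hat\beta)$ and maintains two further ridge pairs, also built from the episodes before $k$. Write $f=V_{h+1}^k$ and evaluate all features at $(s_h^k,a_h^k)$. Step $h$ of episode $k$ contributes

- $\hat x_h^k=\psi_f/\sqrt{\nu_h^k}$, with target $f(s_{h+1}^k)/\sqrt{\nu_h^k}$, to the pair $(\hat\theta,\hat\Sigma)$;
- $\tilde x_h^k=\psi_{f^2}$, with target $f(s_{h+1}^k)^2$, to the pair $(\tilde\theta,\tilde\Sigma)$.

The weight is $\nu_h^k=\max\{\alpha,\ \bar{\mathbb V}_h^k+E_h^k\}$, where $\alpha=H^2/d$ and

$$\bar{\mathbb V}_h^k=\big[\langle\psi_{f^2},\tilde\theta_k\rangle\big]_{(0,H^2)}-\big[\langle\psi_f,\hat\theta_k\rangle\big]_{(0,H)}^2,$$

$$E_h^k=\min\big\{H^2,\tilde\beta\|\psi_{f^2}\|_{\tilde\Sigma_k^{-1}}\big\}+\min\big\{H^2,2H\check\beta\|\psi_f\|_{\hat\Sigma_k^{-1}}\big\}.$$

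### 5.2 Sample complexity

**Theorem 5.1 (Sample complexity of UCRL-RFE+).** *Let $\ell_1=\log(1+KHB^2)$, $\ell_2=\log(48K^2H^2/\delta)$, and*

$$\beta=H\sqrt{d\log\big(12(1+KH^3B^2)/\delta\big)}+1,$$

$$\hat\beta=8\sqrt{d\ell_1\ell_2}+4\sqrt d\,\ell_2+1,\qquad\tilde\beta=8H^2\sqrt{d\ell_1\ell_2}+4H^2\ell_2+1.$$

*Take any $\check\beta\ge\hat\beta$ and $0<\epsilon<1$. Then $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$ after*

$$K=\tilde O\big(H^3d(H^2+d)\epsilon^{-2}+H^2d^{3/2}\check\beta\,\epsilon^{-1}\big)$$

*episodes.*

**Remark 5.2.** The radii $\beta,\hat\beta,\tilde\beta$ are those of [13]. With $\check\beta=\hat\beta$, the second term is absorbed by the first, and the bound $\tilde O(H^4d(H+d)\epsilon^{-2})$ follows for every $\epsilon<1$. With the larger $\check\beta=\tilde O(d)$ used in [13], that bound follows when $\epsilon\le H^2/\sqrt d$, and we do not claim it otherwise. The argument of [13] needs a stronger restriction. It discards a term of order $d(KH^5d^3)^{1/4}$ as $o(\sqrt K)$, and at the stated $K$ that term is small enough only when $\epsilon=\tilde O(H^{3/2}/\sqrt d)$.

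## 6 Lower Bound of Sample Complexity

Let $n=d-1$ and $\Delta=\sqrt2\,\epsilon/(H-1)$. The actions are $j\in[n]$, and the states are an initial state $s_0$ and two absorbing states $s_+,s_-$. With $e_j$ the standard basis vectors of $\mathbb R^n$, the nonzero features are

$$\phi(s_+|s_0,j)=\frac{(1/4,\ e_j)}{\sqrt2},\qquad\phi(s_-|s_0,j)=\frac{(3/4,\ -e_j)}{\sqrt2},\qquad\phi(s_\pm|s_\pm,j)=\frac{(1,\ 0)}{\sqrt2}.$$

Model $0$ has parameter $\sqrt2(1,0)$, and model $i\in[n]$ has parameter $\sqrt2(1,\Delta e_i)$. In model $i$, action $j$ leads from $s_0$ to $s_+$ with probability $1/4+\Delta\mathbf 1\{j=i\}$.

**Theorem 6.1.** *Let $d\ge5$, $H\ge2$, $0<\epsilon\le(H-1)/(2\sqrt2)$ and $\delta\le1/2$. Any algorithm that $(\epsilon,\delta)$-learns this class needs*

$$K\ge\frac{3(d-1)(H-1)^2}{256\,\epsilon^2}.$$

## 7 Conclusion

We reproved the guarantees of [13] for reward-free exploration in linear mixture MDPs. Both upper bounds reduce to an inequality about one episode, together with the fact that some episode is expected to change the design matrix very little. It remains open to us whether an equally short argument reaches the optimal rate of [12].

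## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

[4] X. Chen, J. Hu, L. Yang and L. Wang. Near-optimal reward-free exploration for linear mixture MDPs with plug-in solver. *ICLR*, 2022. arXiv:2110.03244.

[5] C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

[6] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

[7] C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

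[8] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020. arXiv:2006.12466.

[9] E. Kaufmann, P. Ménard, O. Domingues, A. Jonsson, E. Leurent and M. Valko. Adaptive reward-free exploration. *ALT*, 2021.

[10] O. Schlisselberg, A. Cohen and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

[11] R. Wang, S. Du, L. Yang and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.

[12] J. Zhang, W. Zhang and Q. Gu. Optimal horizon-free reward-free exploration for linear mixture MDPs. *ICML*, 2023. arXiv:2303.10165.

[13] W. Zhang, D. Zhou and Q. Gu. Reward-free model-based reinforcement learning with linear function approximation. *NeurIPS*, 2021. arXiv:2110.06394.

[14] Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

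[15] D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

[16] D. Zhou, Q. Gu and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021. arXiv:2012.08507.

## A Proofs of Upper Bounds

### A.1 Proof of Theorem 4.2 and Corollary 4.3

We use three lemmas, all proved in Appendix B. The first is the confidence ellipsoid of [1].

**Lemma A.1 (Confidence set, Hoeffding).** *Let $(x_t,y_t)_{t\le KH}$ be adapted samples with $x_t$ predictable, $\|x_t\|_2\le R$ and $y_t\in[0,R]$, and let $y_t$ have conditional mean $\langle x_t,\theta^*\rangle$. With probability at least $1-\delta$, the ridge pair of every initial segment satisfies*

$$\|\theta-\theta^*\|_\Sigma\le\tfrac R2\sqrt{d\log(1+KHR^2B^2)+2\log(1/\delta)}+1.$$

The second finds an episode in which little is expected to be learned.

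**Lemma A.2 (A quiet episode).** *Let $\Lambda_1=\lambda I_m$ and $\Lambda_{k+1}=\Lambda_k+A_k$, where $0\preceq A_k\preceq GI_m$ and $A_k$ is determined by the first $k$ episodes. Put*

$$T_k=\operatorname{tr}(\Lambda_k^{-1}A_k),\qquad\bar T_k=\min\{1,T_k\},\qquad q_k=\mathbb E_k\bar T_k.$$

*With probability at least $1-\delta$, some $k\in[K]$ satisfies $q_k\le\frac2K\big(m\log(1+KGB^2)+\log(1/\delta)\big)$.*

The third says that any episode certifies the output. Let $v_k=\mathbb E_{s\sim\mu}V_1^k(s)$.

**Lemma A.3 (Certificate).** *In either algorithm, if the call to $\mathtt{PLAN}$ in episode $k$ and the call in the planning phase are valid, then $\mathrm{Gap}\le v_k/\rho$.*

**Proof of Theorem 4.2 and Corollary 4.3.** In Lemma A.2 take $\Lambda_k=\Sigma_k$. Then $m=d$, $G=H^3$ and $T_k=\sum_ht_h^2$, where $t_h=\|x_h^k\|_{\Sigma_k^{-1}}=w_h^k(s_h^k,a_h^k)$.

Fix $k$ and a history of $k-1$ episodes for which the $k$-th call is valid. Since $V_{H+1}^k=0$, telescoping gives

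$$v_k=\mathbb E_k\sum_{h=1}^Hg_h,\qquad\text{where }g_h=V_h^k(s_h^k)-[\mathbb PV_{h+1}^k](s_h^k,a_h^k).\tag{3}$$

By (1) and (2), $g_h\le\min\{H,4\beta t_h\}$. Using Cauchy–Schwarz when $T_k\le1$ and $g_h\le H$ otherwise, we get $\sum_hg_h\le4\beta\sqrt{H\bar T_k}+H^2\bar T_k$. By Jensen's inequality,

$$v_k\le4\beta\sqrt{Hq_k}+H^2q_k.\tag{4}$$

Both sides depend only on the first $k-1$ episodes, so (4) holds for every $k$ whose call is valid.

Apply Lemma A.1 with $R=H$, and Lemma A.2, each with failure probability $\delta/3$. With probability at least $1-\delta$, all calls are valid and some $k$ has $q_k\le2d\iota/K$. For that $k$, the bounds $\beta\le2H\sqrt{d\iota}$ and $v_k\le H$ give

$$v_k\le\min\Big\{H,\ \frac{8\sqrt2\,H^{3/2}d\iota}{\sqrt K}+\frac{2H^2d\iota}{K}\Big\}\le\frac{14H^{3/2}d\iota}{\sqrt K}.$$

The last step uses the first entry of the minimum if $K<H$ and the second if $K\ge H$. Lemma A.3 now gives the theorem for $\rho=1/H$ and the corollary for $\rho=1$. ∎

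### A.2 Proof of Theorem 5.1

Let $\mathcal C_k$ be the event, determined by the first $k-1$ episodes, that

$$\|\theta_k-\theta^*\|_{\Sigma_k}\le\beta,\qquad\|\tilde\theta_k-\theta^*\|_{\tilde\Sigma_k}\le\tilde\beta,\qquad\|\hat\theta_k-\theta^*\|_{\hat\Sigma_k}\le\hat\beta.$$

Write $\sigma_{k,h}^2=[\mathbb VV_{h+1}^k](s_h^k,a_h^k)$. Projection onto an interval is a contraction, $|a^2-b^2|\le2H|a-b|$ on $[0,H]$, and $\hat\beta\le\check\beta$. Therefore Cauchy–Schwarz gives

$$|\bar{\mathbb V}_h^k-\sigma_{k,h}^2|\le E_h^k\quad\text{for all }h,\text{ on }\mathcal C_k.\tag{5}$$

**Lemma A.4 (Confidence sets, Bernstein).** *With probability at least $1-\delta/4$, the event $\mathcal C_k$ holds for all $k\in[K+1]$.*

**Proof of Theorem 5.1.** In Lemma A.2 take $\Lambda_k=\operatorname{diag}(\Sigma_k,\hat\Sigma_k,\tilde\Sigma_k)$. The three kinds of features have norms at most $H$, $\sqrt d$ and $H^2$, so we may use $m=3d$ and $G=dH^5$. We have $T_k=\sum_h(t_h^2+\hat t_h^2+\tilde t_h^2)$, where $t_h$ is as before, $\hat t_h=\|\hat x_h^k\|_{\hat\Sigma_k^{-1}}$ and $\tilde t_h=\|\tilde x_h^k\|_{\tilde\Sigma_k^{-1}}$.

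Fix $k$ and a history in $\mathcal C_k$, and drop the index $k$. Identity (3) still holds. By (1), (2) and $c_{h+1}\le c_h$,

$$0\le g_h\le\min\big\{H,\ 2\beta t_h/H+2\hat\beta\sqrt{\nu_h}\,\hat t_h\big\}.\tag{6}$$

*Variances.* Evaluate $\mathbb PV_{h+1}$ at $(s_h,a_h)$. Shifting the index and using $g_h\ge0$, we obtain

$$\mathbb E_k\sum_h\sigma_h^2=\mathbb E_k\sum_h\big(V_{h+1}(s_{h+1})^2-(\mathbb PV_{h+1})^2\big)\le\mathbb E_k\sum_h\big(V_h(s_h)^2-(\mathbb PV_{h+1})^2\big)\le2Hv.\tag{7}$$

*Weights.* By (5),

$$\nu_h\le\alpha+\sigma_h^2+2\tilde\beta\tilde t_h+4H\check\beta\,\hat t_h\sqrt{\nu_h}.$$

The last two terms are at most $1+\tilde\beta^2\tilde t_h^2$ and $\nu_h/2+8H^2\check\beta^2\hat t_h^2$, respectively. Hence

$$\sum_h\nu_h\le Y+\gamma^2T,\qquad\text{where }Y=2\sum_h(\alpha+1+\sigma_h^2),\quad\gamma=2\tilde\beta+4H\check\beta.$$

*The episode's value.* If $T\le1$, then (6) and Cauchy–Schwarz give

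$$\sum_hg_h\le2\beta\sqrt{\bar T/H}+2\hat\beta\sqrt{Y\bar T}+2\hat\beta\gamma\bar T.$$

This also holds if $T>1$, because $\sum_hg_h\le H^2\le2\hat\beta\gamma$. Taking expectations, and using Cauchy–Schwarz and (7),

$$v\le2\beta\sqrt{q/H}+2\hat\beta\sqrt{\big(2H(\alpha+1)+4Hv\big)q}+2\hat\beta\gamma q.$$

Since $4\hat\beta\sqrt{Hvq}\le v/2+8H\hat\beta^2q$, it follows that

$$v\le4\Big(\beta/\sqrt H+\hat\beta\sqrt{2H(\alpha+1)}\Big)\sqrt q+\big(4\hat\beta\gamma+16H\hat\beta^2\big)q.\tag{8}$$

Apply Lemma A.4, and Lemma A.2 with failure probability $\delta/2$. With probability at least $1-\delta$, every $\mathcal C_k$ holds and some $k$ has $q_k=\tilde O(d/K)$. For that $k$, substitute $\beta=\tilde O(H\sqrt d)$, $\hat\beta=\tilde O(\sqrt d)$, $\tilde\beta=\tilde O(H^2\sqrt d)$ and $\alpha=H^2/d$ into (8). Lemma A.3 gives

$$\mathrm{Gap}\le Hv_k=\tilde O\bigg(\sqrt{\frac{H^5d+H^3d^2}{K}}+\frac{H^3d^2+H^2d^{3/2}\check\beta}{K}\bigg).$$

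Since $\epsilon<1$, this is at most $\epsilon$ for the stated $K$. ∎

## B Missing Proofs in Appendix A

### B.1 Proof of Lemma A.1

We recall the argument of [1]. For an initial segment, let $S=\sum_tx_t(y_t-\langle x_t,\theta^*\rangle)$. Since $\theta-\theta^*=\Sigma^{-1}(S-\lambda\theta^*)$ and $\sqrt\lambda B=1$,

$$\|\theta-\theta^*\|_\Sigma\le\|S\|_{\Sigma^{-1}}+1.\tag{9}$$

For each $\xi\in\mathbb R^d$, Hoeffding's lemma shows that $\exp\big(2\langle\xi,S\rangle/R-\frac12\sum_t\langle\xi,x_t\rangle^2\big)$ is a supermartingale in the length of the segment. Its average over $\xi\sim N(0,\lambda^{-1}I)$ equals $\det(\Sigma/\lambda)^{-1/2}\exp(2\|S\|_{\Sigma^{-1}}^2/R^2)$. By Ville's maximal inequality, this average stays below $1/\delta$ with probability at least $1-\delta$. Combine this with (9) and $\det(\Sigma/\lambda)\le(1+KHR^2B^2)^d$. ∎

### B.2 Proof of Lemma A.2

For $M\succeq0$ we have $\det(I+M)\ge1+\operatorname{tr}M$. Taking $M=\Lambda_k^{-1/2}A_k\Lambda_k^{-1/2}$ gives

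$$\prod_{k=1}^K(1+T_k)\le\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le D:=(1+KGB^2)^m.$$

Also $(1+T_k)^{-1}\le1-\bar T_k/2$, so $\mathbb E_k[(1+T_k)^{-1}]\le e^{-q_k/2}$. By the tower rule,

$$\mathbb E\,e^{K\min_kq_k/2}\le D\cdot\mathbb E\prod_{k=1}^K\frac{e^{q_k/2}}{1+T_k}\le D.$$

Markov's inequality gives $\min_kq_k\le\frac2K\log(D/\delta)$ with probability at least $1-\delta$. ∎

### B.3 Proof of Lemma A.3

Fix $r$ and let $(\pi,V)$ be the output of the planning phase. Since $V_h^*\le c_h$, the lower bound in (1) gives $V_h^*\le V_h$ by backward induction. Thus $W_h=V_h-V_h^\pi$ takes values in $[0,c_h]$, and it suffices to prove $\rho W_h\le V_h^k$.

This holds for $h=H+1$. Assume it for $h+1$, and evaluate at $(s,\pi_h(s))$. The upper bound in (1) and $\Sigma_{K+1}\succeq\Sigma_k$ give $W_h(s)-\mathbb PW_{h+1}\le2\beta w_h^k$. The left side is also at most $H$. Using $\rho\le1$, the induction hypothesis and the lower bound in (1) for episode $k$, we conclude that

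$$\rho W_h(s)\le\min\{c_h,\ r_h^k+\rho\,\mathbb PW_{h+1}\}\le\min\{c_h,\ r_h^k+\mathbb PV_{h+1}^k\}\le V_h^k(s).\qquad∎$$

### B.4 Proof of Lemma A.4

Like [13], we use the following published inequality. It plays no part in Theorem 4.2 or Corollary 4.3.

**Lemma B.1 ([16], Theorem 4.1 of the arXiv version).** *Let $x_t\in\mathbb R^d$ be predictable with $\|x_t\|_2\le L$. Let $\eta_t$ be martingale differences with $|\eta_t|\le R$ and conditional variance at most $\sigma^2$. Put $U_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta$, for all $t\ge1$,*

$$\Big\|\sum_{i\le t}x_i\eta_i\Big\|_{U_t^{-1}}\le8\sigma\sqrt{d\log\big(1+tL^2/(d\lambda)\big)\log(4t^2/\delta)}+4R\log(4t^2/\delta).$$

**Proof of Lemma A.4.** Apply Lemma A.1 with $R=H$ and with $R=H^2$, each with failure probability $\delta/12$. Since $B\ge1$ implies $\log(1+KH^5B^2)\le5\ell_1$, this gives the first two inequalities of $\mathcal C_k$ for all $k$.

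Next apply Lemma B.1, with failure probability $\delta/12$, to the features $\hat x_h^k$ and the noise

$$\eta_h^k=\mathbf 1\{\sigma_{k,h}^2\le\nu_h^k\}\cdot\frac{V_{h+1}^k(s_{h+1}^k)-[\mathbb PV_{h+1}^k](s_h^k,a_h^k)}{\sqrt{\nu_h^k}}.$$

The indicator is determined before $s_{h+1}^k$ is drawn, so we may take $\sigma=1$ and $R=L=\sqrt d$. For $t\le KH$, the resulting bound is at most $\hat\beta-1$.

On these three events, argue by induction on $k$. If all indicators before episode $k$ equal $1$, then (9) gives $\|\hat\theta_k-\theta^*\|_{\hat\Sigma_k}\le\hat\beta$, so $\mathcal C_k$ holds. By (5), all indicators in episode $k$ then equal $1$ as well. ∎

## C Proof of Lower Bound

**Proof of Theorem 6.1.** The assumption on $\epsilon$ gives $\Delta\le1/2$, so each model is a transition kernel whose parameter has norm at most $2$. For $f:\mathcal S\to[0,1]$, the vector $\psi_f(s,j)$ has at most two nonzero entries, each of absolute value at most $1/\sqrt2$. Thus Definition 3.1 holds with $B=2$.

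Give reward $1$ at $s_+$ and $0$ elsewhere. Let $J$ be the first action of the returned policy, and let $N_i$ count the exploration episodes that begin with action $i$. Let $P_i$ be the law of the interaction and the output in model $i$. In model $i\ge1$, any $J\ne i$ loses $(H-1)\Delta>\epsilon$, so $P_i(J=i)\ge1/2$.

Models $0$ and $i$ differ only at $(s_0,i)$. The chain rule and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give

$$\mathrm{KL}(P_0\,\|\,P_i)=\mathbb E_{P_0}[N_i]\ \mathrm{kl}\big(\tfrac14,\tfrac14+\Delta\big)\le\tfrac{16}3\Delta^2\,\mathbb E_{P_0}[N_i].$$

Since $\sum_iN_i=K$ and $\sum_iP_0(J=i)=1$, the inequalities of Pinsker and Jensen yield

$$\frac12\le\frac1n\sum_{i=1}^nP_i(J=i)\le\frac1n+\sqrt{\frac1{2n}\sum_{i=1}^n\mathrm{KL}(P_0\,\|\,P_i)}\le\frac1n+\sqrt{\frac{8K\Delta^2}{3n}}.$$

As $n\ge4$, we obtain $K\ge3n/(128\Delta^2)=3(d-1)(H-1)^2/(256\epsilon^2)$. ∎
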